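# The Critical Condition Number of Hessian-Weighted Sliding-Mode Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Hessian-weighted signum controller of Sun and Ren for distributed time-varying optimization. We ask whether its gain can be chosen without knowing the initial states or how fast the Hessians vary. For vector states, the answer is governed by a critical condition number of the local Hessians. In every dimension at least two, this number is at most $3+2\sqrt2$, with equality if and only if the graph is complete. On complete graphs we also find the optimal dimension-independent gain. The critical number is $1+\Theta(1/n)$ on the worst graph with $n$ nodes, $1+\Theta(1/N)$ on grids of side $N$, and bounded away from one on expanders. Beyond thresholds of the same orders, a single periodic quadratic problem defeats every gain, with an error proportional to the gain. A log barrier can cause the same effect through constraints that are never active at the optimum.

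## I. INTRODUCTION

In distributed time-varying optimization, networked agents follow the minimizer of a sum of private objective functions that change with time. A single agent can do so exactly with a prediction-correction Newton flow [6]. In a network the agents must also agree, and signum feedback is the usual way to enforce agreement with a finite gain.

Nonidentical Hessians are a main obstacle. Rahili and Ren [3] either assume identical Hessians or estimate global quantities by communication. Jiang, Wu and Wang [4] prove global convergence and allow nonconvex local objectives. However, their agents exchange Hessian estimates, and their gains depend on a bound on the Hessians' rate of change. Sun and Ren [1], and later Sun, Xu and Ren [2], multiply the signum term by the inverse local Hessian, as zero-gradient-sum algorithms [5] do with their couplings. Their controller needs only relative sensing and handles constraints by log barriers. The gain condition in [1, Eq. (13)], however, involves bounds along the closed-loop trajectory, which itself depends on the gain. It does not say whether a gain that works globally exists.

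Two other lines of work are close to ours. Sharp conditions for signum coupling are known for static problems [7] and for scalar consensus under disturbances [8], where no varying matrix weights occur. In adaptive filtering, signed algorithms are known to diverge for certain regressors [9], [10]. Our counterexamples use averaging, as in [10], and their two-agent case is a full-rank relative of the sign-sign algorithm in [9].

This paper determines how much uncertainty in the Hessians the controller of [1] tolerates. The main tool is a cubic Lyapunov function that satisfies a sharp inequality on the cost of misordering the agents. It gives global exact tracking on every connected graph, with a gain independent of the initial states, the dimension and the derivatives of the Hessians. Counterexamples show that the resulting threshold is exact on complete graphs and within a factor $\pi/\sqrt2$ on paths. To our knowledge, neither such a guarantee nor such a threshold has been obtained before.

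## II. PRELIMINARIES

### A. Notation

The Euclidean norm is $|\cdot|$. A *configuration* is a tuple $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^m$, and $x^k\in\mathbb R^n$ collects its $k$th coordinates. It is *balanced* if $\sum_i x_i=0$. The function $\operatorname{sgn}$ acts coordinatewise, with $\operatorname{sgn}0=0$. We put $\operatorname{SGN}(0)=[-1,1]$ and $\operatorname{SGN}(a)=\{\operatorname{sgn}a\}$ for $a\ne0$.

### B. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $n\ge2$ nodes, neighbor sets $\mathcal N_i$, maximum degree $\Delta$ and diameter $D$. For a nonempty proper subset $S$ of $\mathcal V$, let $\partial S$ be the set of edges leaving $S$. Define

$$\eta=\min_S\frac{|\partial S|}{|S|(n-|S|)},\qquad h=\min_{|S|\le n/2}\frac{|\partial S|}{|S|}.$$

Every connected graph has $\eta\ge4/n^2$, and complete graphs have $\eta=1$.

A *layering* is a map $\ell$ from $\mathcal V$ onto a set $\{0,\dots,K\}$, $K\ge1$, that changes by at most one along each edge. Define

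$$\delta=\min\Big\{\frac{|1-u|}{1+|u|}:\ u\in\mathbb C,\ \sum_i u^{\ell(i)}=0\text{ for some layering }\ell\Big\}.$$

### C. Nonsmooth Analysis

The total variation of a configuration is $T(x)=\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|_1$. Its subdifferential $\partial T(x)$ consists of the balanced configurations

$$w_i^k=\sum_{j\in\mathcal N_i}\sigma^k_{ij},\qquad \sigma^k_{ij}=-\sigma^k_{ji}\in\operatorname{SGN}(x_i^k-x_j^k).$$

It is unchanged by positive scaling and by a common translation of the $x_i$. On a connected graph, $T$ is a norm on balanced configurations. Its dual norm has unit ball $B=\partial T(0)$ and equals [7, Props. 2 and 3]

$$\|d\|_*=\max_{k,S}\frac{|\sum_{i\in S}d_i^k|}{|\partial S|}.$$

We write $T_0$ and $B_0$ for these objects on the complete graph with $m=1$. For $\psi\in\mathbb R^n$, the coarea formula $T(\psi)=\int|\partial\{\psi>a\}|\,da$ gives

$$T(\psi)\ge\eta\,T_0(\psi),\qquad T(\psi)\ge h\sum_i|\psi_i-\operatorname{median}\psi|. \tag{1}$$

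A *tie* is an equality $x_i^k=x_j^k$ on an edge. We use the following fact.

**(F)** If $w$ is a vertex of the polytope $\partial T(x)$, there is a tie-free $\zeta$ such that, for all small $\theta>0$, $x+\theta\zeta$ is tie-free and $\nabla T(x+\theta\zeta)=w$.

Indeed, choose a tie-free $\zeta$ in the open set of directions whose unique maximizer over $\partial T(x)$ is $w$. That maximizer resolves each tie by the sign of $\zeta_i^k-\zeta_j^k$.

Solutions are understood in the sense of Filippov [14]. By (F), the Filippov map of the signum coupling is $\partial T$.

## III. MAIN RESULTS

Agent $i$ is a single integrator with state $x_i\in\mathbb R^m$ and private function $L_i(x_i,t)$. The agents must track $y^*(t)=\arg\min_y\sum_iL_i(y,t)$.

**Assumption 1.** The graph is undirected and connected, and does not change with time.

**Assumption 2.** Each $\nabla L_i$ is continuously differentiable on $\mathbb R^m\times[0,\infty)$, and $\mu I\preceq\nabla^2L_i\preceq\kappa\mu I$ for constants $\mu>0$ and $\kappa>1$.

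Assumption 1 holds throughout, and Assumption 2 holds except in Section III-C. The $L_i$ need not be quadratic, and the derivatives of their Hessians are unrestricted. We write

$$\varepsilon=\frac{\kappa-1}{\kappa+1}.$$

### A. Distributed Algorithm and Critical Condition Number

The controller of [1] is

$$\dot x_i=-[\nabla^2L_i]^{-1}\Big[\beta\sum_{j\in\mathcal N_i}\operatorname{sgn}(x_i-x_j)+\nabla L_i+\partial_t\nabla L_i\Big], \tag{2}$$

where $\beta>0$ and all derivatives are evaluated at $(x_i,t)$. The trajectory $y^*$ is $C^1$ by the implicit function theorem. Define the balanced configuration $d$ and the *load* $b$ by

$$d_i(t)=\Big(1+\frac{d}{dt}\Big)\nabla L_i(y^*(t),t),\qquad b=\sup_{t\ge0}\|d(t)\|_*.$$

By (3) below, $x_i\equiv y^*$ solves (2) if and only if $\beta\ge b$. We ask whether a fixed multiple of this least gain makes $y^*$ globally attractive.

**Definition 1.** The *gain factor* $\Gamma(\mathcal G,m,\kappa)$ is the infimum of all $\gamma\ge0$ with the following property: for every problem satisfying Assumption 2 with finite load, and every $\beta>\gamma b$, all solutions of (2) satisfy $x_i-y^*\to0$. Here $\inf\emptyset=\infty$. The *critical condition number* is

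$$\kappa^*(\mathcal G,m)=\sup\{\kappa:\Gamma(\mathcal G,m,\kappa)<\infty\}.$$

Since $\Gamma$ is nondecreasing in $\kappa$, this is a threshold. We put $\varepsilon^*=(\kappa^*-1)/(\kappa^*+1)$.

**Definition 2.** A problem $L_i=\frac12x_i^\top H_i(t)x_i$, with smooth periodic $H_i$ satisfying Assumption 2, is *resonant* if there is $c>0$ with the following property. For every $\beta>0$, all solutions from some nonempty open set of initial states satisfy $|x_i(t)|\ge c\beta$ for all $i$ and $t$.

In a resonant problem all agents have the same constant minimizer $0$ and the load is zero, yet no gain works globally.

### B. Convergence Analysis

Lemma 1 turns the Hessians into a relative error in the argument of the signum. Lemmas 2 and 3 supply Lyapunov functions that withstand this error, and Theorem 1 deduces convergence. Lemma 4 produces counterexamples, from which Theorems 2 and 3 obtain the thresholds.

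**Lemma 1.** Solutions of (2) exist for all $t\ge0$. Let $z_i=\nabla L_i(x_i,t)-\nabla L_i(y^*,t)$, $\bar z=\frac1n\sum_iz_i$ and $v_i=z_i-\bar z$. Then, for almost all $t$,

$$\dot z=-z-d-\beta w,\qquad w\in\partial T(x). \tag{3}$$

Moreover, $\bar z(t)=e^{-t}\bar z(0)$, $|x_i-y^*|\le|z_i|/\mu$, and $\partial T(x)=\partial T(v+\xi)$ for some $\xi$ with

$$|\xi|\le\varepsilon\big(|v|+\sqrt n\,|\bar z|\big). \tag{4}$$

*Proof.* See Appendix I. ∎

**Lemma 2.** On balanced vectors $v\in\mathbb R^n$, the function

$$V(v)=\int_0^\infty\operatorname{dist}(v,\tau B_0)^2\,d\tau$$

is $C^1$, positive definite and homogeneous of degree three. Its gradient $\psi=\nabla V(v)$ satisfies, for all $\xi\in\mathbb R^n$ and $w\in\partial T(v+\xi)$,

$$T(\psi)\ge\eta|v|^2,\qquad T(\psi)-w^\top\psi\le2|\xi|^2. \tag{5}$$

*Proof.* See Appendix II. ∎

**Lemma 3.** For balanced $v\in\mathbb R^n$, let $\psi$ be the gradient of $\frac13\sum_i|v_i|^3$. For all $\xi\in\mathbb R^n$ and $w\in\partial T(v+\xi)$,

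$$T(\psi)\ge\tfrac h2|v|^2,\qquad T(\psi)-w^\top\psi\le4\Delta|v||\xi|. \tag{6}$$

*Proof.* See Appendix III. ∎

**Theorem 1.** Suppose that

$$\beta\Big(1-\min\Big\{\frac{2\varepsilon^2}{\eta},\frac{8\Delta\varepsilon}{h}\Big\}\Big)>b. \tag{7}$$

Then, in any dimension, every solution of (2) satisfies $|x_i(t)-y^*(t)|=O(e^{-t})$. If $\sum_i\nabla L_i(x_i(0),0)=0$, then $x_i(t)=y^*(t)$ after a finite time.

*Proof.* Let $U=\sum_kV(v^k)$, where $V$ is the function in Lemma 2 if the first term attains the minimum in (7), and the function in Lemma 3 otherwise. Then $U$ lies between two positive multiples of $|v|^3$.

By Lemma 1, $\dot v=-v-d-\beta w$. With $\psi^k=\nabla V(v^k)$, Euler's identity and $|d^\top\psi|\le bT(\psi)$ give

$$\dot U\le-3U-(\beta-b)T(\psi)+\beta\big(T(\psi)-w^\top\psi\big).$$

Note that $\beta>b$. Sum (5) or (6) over the coordinates, using the Cauchy–Schwarz inequality for (6). This gives $\dot U\le-3U-Q$, where, respectively,

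$$Q=(\beta-b)\eta|v|^2-2\beta|\xi|^2\quad\text{or}\quad Q=\tfrac12(\beta-b)h|v|^2-4\beta\Delta|v||\xi|.$$

By (4) and (7), there are $c,C>0$ such that $Q\ge c|v|^2$ whenever $|v|\ge C|\bar z|$. Thus $e^{3t}U$ is nonincreasing whenever $e^t|v|\ge C|\bar z(0)|$. Hence $e^t|v|$ is bounded, which proves the first claim. If $\bar z(0)=0$, then $\dot U\le-c'U^{2/3}$ for some $c'>0$, which proves the second. ∎

**Remark 1.** Scalar states have no threshold. If $m=1$, then $s_i=\operatorname{sgn}z_i=\operatorname{sgn}(x_i-y^*)$, so $s^\top w=T(s)$. The usual $\ell^1$ estimate gives $\frac d{dt}\|z\|_1\le-\|z\|_1-(\beta-b)T(s)$ almost everywhere. Thus $\beta\ge b$ suffices for every $\kappa$.

For vector states, varying Hessians can cancel or reverse the mean coupling force.

**Definition 3.** A *pattern of radius $\varepsilon_0$* consists of a balanced $p$ with all $p_i\ne0$, finitely many configurations $x^{(l)}$ with $|x_i^{(l)}-p_i|\le\varepsilon_0|p_i|$, forces $w^{(l)}\in\partial T(x^{(l)})$, and positive weights $\theta_l$ summing to one. Its *mean force* is $\bar w=\sum_l\theta_lw^{(l)}$.

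**Lemma 4.** Suppose that a pattern of radius $\varepsilon_0<\varepsilon$ exists. Then $\Gamma(\mathcal G,m,\kappa)\ge1/\|\bar w\|_*$, where $1/0=\infty$. If $\bar w=-sp$ for some $s>0$, then a resonant problem exists.

*Proof.* See Appendix IV. ∎

**Theorem 2.**

(a) For every $m\ge2$, $\kappa^*(\mathcal G,m)\le3+2\sqrt2$, with equality if and only if $\mathcal G$ is complete.

(b) For $1<\kappa<3+2\sqrt2$,
$$\sup_m\Gamma(\mathcal G,m,\kappa)\ge\frac{(\kappa+1)^2}{6\kappa-\kappa^2-1},$$
with equality if $\mathcal G$ is complete.

(c) For every $\kappa>3+2\sqrt2$, every graph has a resonant problem in some dimension. If $\kappa>5+2\sqrt6$, every $m\ge3$ suffices.

*Proof.* The value $\kappa=3+2\sqrt2$ corresponds to $\varepsilon^2=1/2$, and the fraction in (b) equals $1/(1-2\varepsilon^2)$. On a complete graph, Theorem 1 gives $\Gamma\le1/(1-2\varepsilon^2)$ for $\varepsilon^2<1/2$. It remains to construct patterns.

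Fix $1\le j\le N\le m$, a balanced $r\in\mathbb R^n$ with distinct nonzero entries, and $\omega\in\partial T(r)$. Fix also a balanced $\omega'\in\mathbb R^n$ with $\|\omega'\|_*\le1$. Let $p^k=r$ for $k\le N$ and $p^k=0$ otherwise.

For each $j$-element set $J\subseteq\{1,\dots,N\}$, form a configuration by setting the coordinates of $p$ in $J$ to zero. Give it the force $\omega'$ in those coordinates, $\omega$ in the other coordinates up to $N$, and zero in the rest. With equal weights, this is a pattern of radius $\sqrt{j/N}$, and

$$\bar w^k=(1-j/N)\,\omega+(j/N)\,\omega',\qquad k\le N. \tag{8}$$

For $\omega'=-\omega$ we get $\|\bar w\|_*\le|1-2j/N|$. By Lemma 4, the choice $(j,N)=(1,2)$ proves the inequality in (a). Letting $j/N$ increase to $\varepsilon^2$ proves (b).

If $j>N/2$, take $\omega'=-\frac{N-j}{j}\omega-\frac Njsr$, which has dual norm below one for small $s>0$. Then $\bar w=-sp$. Choosing $1/2<j/N<\varepsilon^2$ proves the first claim in (c). The choice $(j,N)=(2,3)$ proves the second.

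Finally, suppose that nodes 1 and 2 are not adjacent, so that $n\ge3$. Put

$$R=\sqrt{n^2+(n-2)^2},\qquad\varepsilon_0=\frac n{R+\sqrt2},\qquad a=\sqrt2\,\varepsilon_0.$$

Since $R>\sqrt2(n-1)$, we have $\varepsilon_0<1/\sqrt2$. Use the following points in the first two coordinates.

| | node 1 | node 2 | every other node |
|---|---|---|---|
| $p$ | $(n,\ n-2)$ | $(-n,\ n-2)$ | $(0,\ -2)$ |
| $x^{(1)}$ | $(a,\ n-2)$ | $(-n,\ a-2)$ | $(a,\ a-2)$ |
| $x^{(2)}$ | $(n,\ a-2)$ | $(-a,\ n-2)$ | $(-a,\ a-2)$ |

Nodes 1 and 2 are displaced by $n-a=\varepsilon_0R$, and the others by $2\varepsilon_0$. The radius is therefore $\varepsilon_0$.

Each coordinate of each edge is tied in at least one of the two configurations. There we assign it the negative of its sign in the other configuration. Equal weights then give $\bar w=0$, so $\varepsilon^*\le\varepsilon_0<1/\sqrt2$. ∎

**Theorem 3.** For every $m\ge2$,

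$$\max\Big\{\sqrt{\frac\eta2},\ \frac h{8\Delta}\Big\}\ \le\ \varepsilon^*\ \le\ \delta\ \le\ \frac{33\log(4n/D)}{D}. \tag{9}$$

If $\delta<1$ and $\varepsilon>2\delta/(1-\delta)$, a resonant problem exists, already for $m=2$.

*Proof.* The lower bound follows from Theorem 1.

Let $\ell$ and $u$ attain $\delta$, and note that $u\ne0$. Identify $\mathbb C$ with the first two coordinates, and let $p_i=u^{\ell(i)}$, which is balanced. The point

$$c_k=\frac{|u|u^k+u^{k+1}}{1+|u|}$$

is at distance $\delta|u|^k$ from $u^k$ and $\delta|u|^{k+1}$ from $u^{k+1}$. In one configuration, place layers $k$ and $k+1$ at $c_k$ for every even integer $k$. In another, do so for every odd integer $k$. The endpoints of each edge coincide in at least one of the two. As above, we can arrange $\bar w=0$, so $\varepsilon^*\le\delta$.

For resonance, use three equally weighted configurations indexed by $l\in\{0,1,2\}$. Put $x_i^{(l)}=u^k$, where $k\equiv l\pmod 3$ and $|k-\ell(i)|\le1$. Let $q=\max\{|u|,1/|u|\}$. Since $(q-1)/(q+1)\le\delta$, the radius is at most $\delta(1+q)\le2\delta/(1-\delta)$.

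The endpoints of each edge now coincide in at least two configurations. Its mean sign vector can thus be any point of $[-1/3,1/3]^m$. Hence $\bar w$ can be any point of $B/3$, including $-sp$ for small $s>0$, and Lemma 4 applies.

For the last inequality in (9), we bound cumulants on a zero-free disk, a familiar device (see, e.g., [13]). Let $\ell$ be the distance from one end of a diameter, and put

$$M(\zeta)=\frac1n\sum_ie^{\zeta(\ell(i)-D/2)}.$$

Suppose that $M$ has no zero in $|\zeta|<R$. There $\log M=\sum_{j\ge1}\alpha_j\zeta^j$ has real part at most $DR/2$. Carathéodory's coefficient inequality gives $|\alpha_j|R^j\le DR$. Summing the even terms yields

$$\log M(R/8)+\log M(-R/8)\le 2DR/63.$$

At least $D/4$ nodes have $\ell\le D/4$, and at least $D/4$ have $\ell\ge3D/4$. Hence $M(\pm R/8)\ge\frac D{4n}e^{DR/32}$. Together, these estimates give $\frac{31}{1008}DR\le2\log(4n/D)$.

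So $M$ has a zero with $|\zeta|\le66\log(4n/D)/D$. For $u=e^\zeta$, convexity of the exponential gives

$$|1-u|\le|\zeta|\int_0^1e^{\tau\operatorname{Re}\zeta}d\tau\le\tfrac12|\zeta|(1+|u|),$$

which completes the proof. ∎

**Corollary 1.** Let $m\ge2$.

(a) Every graph has $\varepsilon^*\ge\sqrt2/n$, and the path has $\varepsilon^*\le\sin(\pi/n)$.

(b) The $\nu$-dimensional grid of side $N$ has $1/(8\nu N)\le\varepsilon^*\le\sin(\pi/N)$.

(c) On a family of bounded-degree expanders, $\kappa^*$ is bounded away from one.

*Proof.* Layering a path or grid of side $N$ by its first coordinate gives the root $u=e^{2\pi\mathrm i/N}$, and hence the upper bounds. On the grid, route each ordered pair of nodes by correcting coordinates in order. Each edge carries at most $nN/2$ routes, so $2|S|(n-|S|)\le|\partial S|\,nN/2$ and $h\ge2/N$. All lower bounds now follow from (9). ∎

**Remark 2.** The counterexamples need Hessians that vary sufficiently fast. Suppose the $L_i$ are quadratic and their inverse Hessians satisfy $\dot A_i\preceq A_i$. Then $W=\frac12\sum_iz_i^\top A_iz_i$ obeys $\dot W\le-W-(\beta-b)T(x)$, so $\beta\ge b$ suffices for every $\kappa$.

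### C. Inequality Constraints

For an objective $f_i$ and a constraint $g_i\le0$, the controller of [1] is (2) with

$$L_i=f_i-\frac1{\rho(t)}\log\big(1-\rho(t)g_i\big),\qquad\rho(t)=a_1e^{a_2t},\quad a_1,a_2>0. \tag{10}$$

These functions have no finite $\kappa$. The barrier alone can then destroy global convergence as the gain is raised.

**Theorem 4.** Let $m\ge3$. On every graph there are smooth periodic unit vectors $\nu_i(t)$ such that the following holds for (2) and (10) with

$$f_i=\tfrac12|x_i|^2,\qquad g_i=\nu_i(t)^\top x_i-1.$$

(a) If $\beta<1/(\Delta\sqrt m)$, every solution converges to the constrained optimum $0$.

(b) There are $c,\beta_0>0$ such that, for every $\beta>\beta_0$, all solutions from some nonempty open set of strictly feasible initial states satisfy $\limsup_{t\to\infty}|x(t)|\ge c\beta$.

*Proof.* See Appendix V. ∎

**Remark 3.** The problem in Theorem 4 has strongly convex objectives, linear constraints and a common Slater point, and it meets the boundedness Assumptions 5 and 6 of [1]. Thus the trajectory-dependent gain condition of [1] cannot be replaced by "$\beta$ is sufficiently large" uniformly in the initial states.

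## IV. NUMERICAL EXAMPLES

The values below follow from the theorems and involve no simulation.

*Complete graphs.* The optimal dimension-independent gain factors for $\kappa=2,3,5$ are $9/7$, $2$ and $9$. To see the threshold directly, let two planar agents share an inverse Hessian that alternates between

$$\begin{pmatrix}1-a&-1\\-1&3\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}3&-1\\-1&1-a\end{pmatrix}$$

for small $a>0$. These matrices send $(1,1)$ to $(-a,2)$ and $(2,-a)$, whose signs cancel. As $a\to0$, their eigenvalues tend to $2\pm\sqrt2$, with ratio $3+2\sqrt2$.

*A path of 100 agents.* Here $1.028\le\kappa^*\le1.065$ in every dimension $m\ge2$. A planar resonant problem exists with $\kappa=1.14$.

## V. CONCLUSIONS

For vector states, the Hessian-weighted signum controller admits a gain independent of the initial states and of the Hessians' rate of change below a critical condition number, and not above it. We have found this number and the optimal dimension-independent gain on complete graphs, and shown that every other graph has a strictly smaller threshold. We have also found its order on paths, grids and expanders. Its exact value on incomplete graphs remains open, and on some families, such as stars, our bounds differ by more than a constant factor.

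## APPENDIX I: PROOF OF LEMMA 1

All factors in (2) other than the signum coupling are continuous. Filippov solutions therefore exist locally and satisfy (2) with the coupling replaced by some $w\in\partial T(x)$. The chain rule gives (3). Since $d$ and $w$ are balanced, $\dot{\bar z}=-\bar z$.

We have $z_i=\bar H_i(x_i-y^*)$, where $\bar H_i$ is the average Hessian on the segment from $y^*$ to $x_i$. Thus $|x_i-y^*|\le|z_i|/\mu$. As $w$ is bounded, (3) rules out finite escape.

For $c=2\kappa\mu/(\kappa+1)$, the symmetric matrix $c\bar H_i^{-1}$ has spectrum in $[1-\varepsilon,1+\varepsilon]$. Hence $c(x_i-y^*)=z_i+\xi_i$ with $|\xi_i|\le\varepsilon|z_i|$, which gives (4). The invariance of $\partial T$ under scaling and common translation gives $\partial T(x)=\partial T(v+\xi)$.

## APPENDIX II: PROOF OF LEMMA 2

*Step 1: the gradient.* We first recover the known fact that total variation denoising on a complete graph never splits a cluster [11]. Put $\varphi_i(u)=\sum_{j=1}^n\operatorname{sgn}(u_i-u_j)$. Starting from $u(0)=v$, move with constant velocity $-\varphi(u)$ until two distinct values meet, and repeat.

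Equal entries have equal velocities and stay equal. Consecutive groups of equal entries approach each other at a rate equal to the sum of their sizes. The sum of the entries is conserved, so $u(\tau)$ reaches zero in finite time, after at most $n-1$ linear pieces.

No difference $u_i-u_j$ changes sign. Therefore $\varphi(u(\tau'))\in\partial T_0(u(\tau))$ for $\tau'\le\tau$, and integration gives

$$v-u(\tau)\in\tau\,\partial T_0(u(\tau)).$$

Thus $v-u(\tau)$ lies in $\tau B_0$ and maximizes the inner product with $u(\tau)$ there. It is consequently the projection of $v$ onto $\tau B_0$.

The squared distance to $\tau B_0$ is $C^1$, with gradient $2u(\tau)$ at $v$, and it vanishes for $\tau$ beyond a bound that is locally uniform in $v$. So $V$ is $C^1$ and

$$\psi=2\int_0^\infty u(\tau)\,d\tau.$$

Positive definiteness is clear, and homogeneity follows by rescaling $\tau$. Since differences keep their signs and $\frac d{d\tau}|u|^2=-2T_0(u)$,

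$$T_0(\psi)=2\int_0^\infty T_0(u)\,d\tau=|v|^2. \tag{11}$$

With (1), this proves the first inequality in (5).

*Step 2: the complete graph.* Let $x=v+\xi$. We claim that

$$T_0(\psi)-w^\top\psi\le2|\xi|^2\qquad\text{for all }w\in\partial T_0(x). \tag{12}$$

The left side is affine in $w$, so we may take $w$ to be a vertex. By (F), after relabeling,

$$w_i=\sum_j\operatorname{sgn}(i-j),\qquad x\in C:=\{y:y_1\le\dots\le y_n\}.$$

We follow the distance from $u(\tau)$ to $C$. Projection onto this cone is a standard tool for sticky particles [12].

Fix $\tau$, let $a$ be the projection of $u=u(\tau)$ onto $C$, and put $r=u-a$. The level sets of $a$ are intervals of indices, which we call blocks. Each block $I$ can be shifted slightly in either direction within $C$, so $\sum_{i\in I}r_i=0$. Consider

$$(\varphi(u)+w)^\top r=\sum_{i,j}r_i\big[\operatorname{sgn}(u_i-u_j)+\operatorname{sgn}(i-j)\big].$$

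An unordered pair within one block contributes

$$(r_i-r_j)\big[\operatorname{sgn}(r_i-r_j)+\operatorname{sgn}(i-j)\big]\ge0.$$

Next fix a block $I$ with value $a_I$, and an index $j\notin I$. The sign of $i-j$ is constant on $I$, and $r$ sums to zero there. The terms with $i\in I$ therefore add up to

$$\sum_{i\in I}r_i\big[\operatorname{sgn}(a_I+r_i-u_j)-\operatorname{sgn}(a_I-u_j)\big]\ge0,$$

because $\operatorname{sgn}$ is nondecreasing. Hence $(\varphi(u)+w)^\top r\ge0$.

Also $\varphi(u)^\top a\le T_0(a)=w^\top a$. Combining the two inequalities, for almost all $\tau$,

$$T_0(u)-w^\top u=(\varphi(u)-w)^\top(a+r)\le2\varphi(u)^\top r=-\frac d{d\tau}\operatorname{dist}(u,C)^2.$$

Integrating and using (11) gives

$$T_0(\psi)-w^\top\psi\le2\operatorname{dist}(v,C)^2\le2|v-x|^2,$$

which is (12).

*Step 3: any graph.* Write $w\in\partial T(x)$ in terms of edge signs $\sigma_{ij}$, so that

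$$T(\psi)-w^\top\psi=\sum_{\{i,j\}\in\mathcal E}\big(|\psi_i-\psi_j|-\sigma_{ij}(\psi_i-\psi_j)\big).$$

Extend the sum to all pairs by setting $\sigma_{ij}=\operatorname{sgn}(x_i-x_j)$ on nonedges. The added terms are nonnegative, and (12) bounds the extended sum by $2|\xi|^2$.

## APPENDIX III: PROOF OF LEMMA 3

Here $\psi_i=v_i|v_i|$. For real $a$ and $c$,

$$\tfrac12(a-c)^2\le\big|a|a|-c|c|\big|\le(|a|+|c|)\,|a-c|.$$

Let $c$ be a median of $v$, so that $c|c|$ is a median of $\psi$. By (1) and the balance of $v$,

$$T(\psi)\ge\tfrac h2\sum_i(v_i-c)^2\ge\tfrac h2|v|^2.$$

An edge contributes to $T(\psi)-w^\top\psi$ only if $|v_i-v_j|\le|\xi_i|+|\xi_j|$. It then contributes at most $2|\psi_i-\psi_j|$. By the Cauchy–Schwarz inequality,

$$T(\psi)-w^\top\psi\le2\sum_{\{i,j\}\in\mathcal E}(|v_i|+|v_j|)(|\xi_i|+|\xi_j|)\le4\Delta|v||\xi|.$$

## APPENDIX IV: PROOF OF LEMMA 4

Write each $w^{(l)}$ as a convex combination of vertices of $\partial T(x^{(l)})$, and apply (F). We obtain a tie-free pattern of radius $\varepsilon$ with the same $p$ and $\bar w$.

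There are symmetric matrices $A_i^{(l)}$ with spectra in $[1-\varepsilon,1+\varepsilon]$ and $A_i^{(l)}p_i=x_i^{(l)}$. To construct one, add to the identity $|x_i^{(l)}-p_i|/|p_i|$ times a symmetric orthogonal matrix that takes the direction of $p_i$ to that of $x_i^{(l)}-p_i$. A Householder reflection or the identity does this.

Choose $0<R<\frac12\min_i|p_i|$ so small that the configuration $(A_i^{(l)}q_i)_i$ has the same edge signs as $x^{(l)}$ whenever $|q-p|\le R$. Fix $s>0$, put $M=\frac2s\max_{w\in B}|w|$, and choose $P,\alpha\in(0,1)$ with $4M(P+\alpha)<R$.

Let $A_i(t)$ be smooth and $P$-periodic, and equal to $A_i^{(l)}$ during a phase of length $(1-\alpha)\theta_lP$ in each period. The phases are common to all agents. During the transitions between them, use convex combinations of the $A_i^{(l)}$. These matrices do not depend on $\beta$. Consider

$$L_i=\tfrac12x_i^\top A_i(t)^{-1}x_i-\beta(sp_i+\bar w_i)^\top x_i. \tag{13}$$

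This problem satisfies Assumption 2, with $y^*=0$ and $b=\beta\|sp+\bar w\|_*$. Moreover $x_i=A_iz_i$. For $q=z/(s\beta)$, equation (3) becomes

$$\dot q=-(q-p)+F,\qquad F=(\bar w-w)/s,\qquad|F|\le M. \tag{14}$$

As long as $|q-p|\le R$, we have $w=w^{(l)}$ in phase $l$. Split $F=F_0+F_1$ into its parts on the phases and on the transitions.

The part $F_0$ is periodic with mean zero, so its primitive is bounded by $MP$. Integration by parts bounds $|\int_0^te^{\tau-t}F_0\,d\tau|$ by $2MP$. The transitions occupy time $\alpha P$ in each period, so the corresponding integral of $F_1$ is at most $M\alpha P/(1-e^{-P})\le2M\alpha$. Therefore

$$|q(t)-p|\le|q(0)-p|+2M(P+\alpha).$$

If $|q(0)-p|<R/2$, the right side is below $R$, so no solution has a first exit time from the ball. It follows that

$$|x_i(t)|\ge\tfrac12(1-\varepsilon)s\beta|p_i|\qquad\text{for all }i\text{ and }t\ge0.$$

Tracking thus fails for (13), which gives $\Gamma\ge1/\|sp+\bar w\|_*$. Letting $s\to0$ proves the first claim. If $\bar w=-sp$, then (13) does not depend on $\beta$ and is resonant.

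## APPENDIX V: PROOF OF THEOREM 4

In this appendix, put

$$z_i=\nabla L_i(x_i,t)=x_i+\lambda_i\nu_i,\qquad\lambda_i=\frac1{1-\rho g_i}>0.$$

The map $x_i\mapsto z_i$ is a diffeomorphism from $\{g_i<1/\rho\}$ onto $\mathbb R^m$, depending smoothly on $t$. We have $\dot z=-z-\beta w$ with $w\in\partial T(x)$, so solutions exist for all time. Note that

$$g_i=\nu_i^\top z_i-\lambda_i-1. \tag{15}$$

(a) We have $\limsup|z_i|\le\beta\Delta\sqrt m<1$. By (15), $g_i$ is eventually below a negative constant, so $\lambda_i\to0$. Now

$$\tfrac12\tfrac d{dt}|z|^2=-|z|^2-\beta T(x)-\beta\sum_i\lambda_i\nu_i^\top w_i$$

shows that $z\to0$, and hence $x\to0$.

(b) From (15) and $g_i<1/a_1$ we get $(\nu_i^\top z_i)_+\le\lambda_i+1+1/a_1$. Conversely, $\lambda_i\le(\nu_i^\top z_i)_++1$, because $\lambda_i\ge1$ implies $g_i\ge0$. Hence

$$|x_i-\Pi(\nu_i,z_i)|\le1+1/a_1,\qquad\Pi(\nu,z):=z-(\nu^\top z)_+\nu. \tag{16}$$

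The map $\Pi(\nu,\cdot)$ is $1$-Lipschitz and positively homogeneous.

Take the pattern (8) with $(j,N)=(2,3)$ and $\bar w=-sp$. Its configurations are $x_i=r_i\mathbf e_k$ for $k=1,2,3$, where $\mathbf e_k$ is a coordinate vector. In particular, $p_i^\top x_i=|x_i|^2$.

Break the ties as in Appendix IV, obtaining configurations $x+\theta\zeta$. Replace each point $x_i+\theta\zeta_i$ by the orthogonal projection of $p_i$ onto the line it spans. This multiplies the point by a factor that tends to one as $\theta\to0$. For small $\theta$ no edge sign changes, since the signs are those of $r$ in coordinate $k$ and those of the tie-free $\zeta$ in the other coordinates.

The resulting points satisfy $x_i^{(l)}\perp p_i-x_i^{(l)}$ and $x_i^{(l)}\ne p_i$. Therefore

$$x_i^{(l)}=\Pi(\nu_i^{(l)},p_i),\qquad\nu_i^{(l)}=\frac{p_i-x_i^{(l)}}{|p_i-x_i^{(l)}|}.$$

Let $q=z/(s\beta)$, which again satisfies (14). By (16), there are $0<R<\frac12\min_i|p_i|$ and $\beta_0$ with the following property: $w=w^{(l)}$ whenever $\beta>\beta_0$, $|q-p|\le R$ and $\nu_i=\nu_i^{(l)}$ for all $i$.

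Choose the phases as in Appendix IV, with $\nu_i=\nu_i^{(l)}$ in phase $l$. Join them smoothly on the unit sphere, placing $t=0$ in a transition with $\nu_i(0)=-p_i/|p_i|$. The estimate following (14) shows that $|q(0)-p|<R/2$ implies $|q(t)-p|<R$ for all $t$.

At every multiple of $P$ we then have $\nu_i^\top z_i<0$. By (15), the initial states are strictly feasible. By (16), at all these times,

$$|x_i|\ge\tfrac12s\beta|p_i|-1-1/a_1.$$

Increasing $\beta_0$ if necessary completes the proof.
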